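\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Exact Coverage and Optimal Correction Terms for\\ Conformal Prediction with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) turns the output of a classifier into a set of classes that contains the true one with probability at least $1-\alpha$. When the $n$ calibration labels are noisy, current noise-aware methods keep this guarantee by adding a correction term of order $n^{-1/2}$ or larger to the target level. For every known invertible noise matrix, we determine the optimal leading constant of the correction needed for a high-probability guarantee, and we attain it with an explicit finite sample term. This term is always smaller than that of Penso, Goldberger and Fetaya, which applies only to uniform noise. We then show that marginal coverage requires no correction. Simply dropping the term fails, but a new randomized algorithm has coverage exactly $1-\alpha$ for every $n$, every data distribution and any number of classes. For continuous scores, the coverage of its threshold has mean squared error $O(1/n)$, as it does with clean labels.
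\end{abstract}

\section{Introduction}

A classifier that supports medical or other high-stakes decisions should report which classes it cannot rule out. Conformal Prediction (CP) \citep{vovk2005} does this by thresholding a score, with the threshold chosen on a labeled calibration set. The resulting set contains the true class with a prescribed probability, whatever the data distribution. The guarantee is also nearly exact, so that sets are not enlarged by a safety margin.

Calibration labels, however, are often noisy, because annotators err or because labels are randomized for privacy \citep{penso2025ldp}. Ignoring the noise typically gives conservative sets \citep{einbinder2022}. If the noise model is known, one can estimate the clean coverage of each threshold and add a correction term to absorb the estimation error \citep{sesia2025,clarkson2024,bortolotti2025}. For uniform noise, \citet{penso2025} obtained a correction term that does not depend on the number of classes. They reported that no available term is effective for a general noise matrix. They also observed good empirical coverage with no correction at all, and asked for tighter bounds.

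This study determines how much correction is needed. For a guarantee that holds on most calibration sets, we give a smaller term that applies to every invertible noise matrix (Theorem~\ref{thm:pac}), and we prove that its leading constant is optimal (Theorem~\ref{thm:opt}). For a guarantee on average, we show that the uncorrected threshold can undercover by order $n^{-1/2}$ (Theorem~\ref{thm:under}). Our main result is a randomized algorithm whose average coverage is exactly $1-\alpha$ (Theorem~\ref{thm:exact}) and whose threshold converges at the noise-free rate (Theorem~\ref{thm:mse}). Under a smoothness condition, this reduces the excess size of the prediction sets from order $n^{-1/2}$ to $O(1/n)$. Section~4 compares these results with earlier work.

\section{Background}

\subsection{Conformal Prediction}

Let $x$ be an input with label $y\in[k]=\{1,\dots,k\}$, and let $S(x,y)$ be a real-valued conformity score, fixed before calibration. Any randomization of the score is regarded as part of $x$. For $q\in[-\infty,\infty]$ define
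\[
C_q(x)=\{\ell\,|\,S(x,\ell)\le q\},\qquad F^c(q)=p(y\in C_q(x)).
\]
We denote the required coverage by $\tau=1-\alpha\in(0,1)$. If $\hat q$ is computed from a calibration set, we call $F^c(\hat q)$ its \emph{individual} coverage \citep{vovk2012} and $\E F^c(\hat q)=p(y\in C_{\hat q}(x))$ its \emph{marginal} coverage. With $n$ clean samples and a continuous $F^c$, standard CP has marginal coverage in $[\tau,\tau+\frac1{n+1}]$, and its individual coverage has variance of order $1/n$.

\subsection{Noise-Aware Conformal Prediction}

We observe i.i.d.\ pairs $(x_1,\tilde y_1),\dots,(x_n,\tilde y_n)$ with $p(\tilde y=j\,|\,x,y=i)=P(i,j)$, where the matrix $P$ is known and invertible. Uniform noise of level $\epsilon$ is the case $P(i,j)=(1-\epsilon)\ind{i=j}+\epsilon/k$. The Noise-Aware Conformal Prediction (NACP) method of \citet{penso2025} uses an estimate of $F^c$ that can be written as
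\[
\hat F^c(q)=\frac1n\sum_{i=1}^n w(C_q(x_i),\tilde y_i),\qquad w(A,j)=\sum_{\ell\in A}P^{-1}(j,\ell).
\]
This is a right-continuous step function that goes from $0$ to $1$, but it need not be monotone. When it crosses a level $\lambda$ several times, NACP takes the largest solution, which we define as $Q(\lambda)=\sup\{q\in\mathbb R\,|\,\hat F^c(q)<\lambda\}$. For real $q'$,
\begin{equation}\label{eq:Q}
Q(\lambda)\le q'\iff \hat F^c(q)\ge\lambda\ \text{ for all } q\ge q'.
\end{equation}
For $0<\lambda\le1$ the threshold is finite and, writing $q-$ for a left limit,
\begin{equation}\label{eq:cross}
\hat F^c(Q(\lambda)-)<\lambda\le\hat F^c(Q(\lambda)).
\end{equation}
The main theorem of \citet{penso2025} concerns uniform noise. It states that, with probability at least $1-\delta$, any $q$ with $\hat F^c(q)\ge\tau+\Delta_0$ has $F^c(q)\ge\tau$, where
\[
\Delta_0=\frac{1+\epsilon}{1-\epsilon}\sqrt{\frac{\log(4/\delta)}{2n}}.
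\]
Throughout, $0<\delta<1/2$, $L=\log(1/\delta)$, $\Phi$ is the standard normal CDF, and $z=\Phi^{-1}(1-\delta)$.

\section{Optimal and Exact Calibration from Noisy Labels}

\subsection{Estimating the Coverage Given Noisy Labels}

Our bounds depend on the noise matrix only through two numbers:
\[
\kappa=\max_j\sum_\ell|P^{-1}(j,\ell)|,\qquad
v=\max_{i\in[k],\,A\subseteq[k]}\ \sum_jP(i,j)\big(w(A,j)-\ind{i\in A}\big)^2 .
\]
We also write $\beta=(\kappa-1)/2$ and $\sigma^2=\alpha\tau+v$.

\begin{lemma}\label{lem:w}
We have $w([k],j)=1$, $\kappa\ge1$, $-\beta\le w(A,j)\le1+\beta$ and $v\le(\kappa^2-1)/4$. For a set $A(x)$, let $W=w(A(x),\tilde y)$, $I=\ind{y\in A(x)}$ and $f=\E I$. Then
\[
\E[W\,|\,x,y]=I,\qquad \E(W-I)^2\le v,\qquad f(1-f)\le\mathrm{Var}(W)\le f(1-f)+v .
\]
\end{lemma}
\begin{proof}
The rows of $P$ sum to one, and hence so do those of $P^{-1}$. The absolute values in a row of $P^{-1}$ sum to at most $\kappa$. Its positive entries therefore sum to at most $1+\beta$, and its negative entries to at least $-\beta$. The identity $PP^{-1}=\mathrm{Id}$ gives $\E[W|x,y]=I$. Thus $\mathrm{Var}(W)=f(1-f)+\E(W-I)^2$, and the last term is at most $v$ by definition. Finally, a variable in $[-\beta,1+\beta]$ with mean $0$ or $1$ has variance at most $\beta(1+\beta)=(\kappa^2-1)/4$.
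\end{proof}

For uniform noise, $w(A,j)=(\ind{j\in A}-\epsilon|A|/k)/(1-\epsilon)$. Given $y$, the indicators $\ind{\tilde y\in A}$ and $\ind{y\in A}$ differ with probability at most $\epsilon$. Hence
\begin{equation}\label{eq:unif}
\kappa\le\frac{1+\epsilon}{1-\epsilon},\qquad\text{and}\qquad v\le\frac{\epsilon}{1-\epsilon}\ \text{ if }\epsilon\le\tfrac12 .
\end{equation}
For any $P$ whose diagonal entries are at least $1-\eta>1/2$, the rows of $\mathrm{Id}-P$ have absolute sum at most $2\eta$. The Neumann series then gives
\begin{equation}\label{eq:diag}
\kappa\le 1/(1-2\eta).
\end{equation}
None of these bounds involves the number of classes.

\begin{lemma}\label{lem:sup}
Let $D_n=\sup_q|\hat F^c(q)-F^c(q)|$. Then $\E D_n^2\le\kappa^2/n$. If $F^c$ is continuous, then $|F^c(Q(\lambda))-\lambda|\le D_n$ for all $0<\lambda\le1$.
\end{lemma}
\begin{proof}
Separating the positive and negative entries of $P^{-1}$ gives $w(C_q(x_i),\tilde y_i)=(1+\beta)U_i(q)-\beta U_i'(q)$, where $U_i$ and $U_i'$ are CDFs on $\mathbb R\cup\{\infty\}$ determined by sample $i$. Given the data, draw $Z_i\sim U_i$ independently. Unconditionally, the $Z_i$ are i.i.d.\ with CDF $\E U_1$. Let $K$ be the supremum distance between this CDF and the empirical CDF of the $Z_i$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} states that $p(K>u)\le2e^{-2nu^2}$, so $\E K^2\le1/n$. By Jensen's inequality,
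\[
\sup_q\Big|\frac1n\sum_iU_i(q)-\E U_1(q)\Big|\le\E[K\,|\,\text{data}],
\]
so the left side has $L^2$ norm at most $n^{-1/2}$. The same holds for $U'$, and $(1+\beta)+\beta=\kappa$. The second claim follows from (\ref{eq:cross}).
\end{proof}

We also need a standard limit. The process $G_n=\sqrt n(\hat F^c-F^c)$ is a linear combination of the empirical processes of the $k^2$ nested families $\ind{\tilde y=j,\,S(x,\ell)\le q}$. By Donsker's theorem, each of these is asymptotically equicontinuous on the scale of its own distribution function \citep[Ch.~19]{vaart1998}. So for a fixed distribution, a real $q^*$ and any $r_n\downarrow0$,
\begin{equation}\label{eq:equi}
\sup_{q^*\le q\le q^*+r_n}|G_n(q)-G_n(q^*)|+\sup_{q^*-r_n\le q<q^*}|G_n(q)-G_n(q^*-)|\to0\quad\text{in probability.}
\end{equation}

\subsection{The Optimal Correction Term}

The largest solution can undercover only if $\hat F^c$ is too large at one fixed point. This observation, which we take from \citet{bates2021}, allows us to use the variance in place of a uniform bound.

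\begin{theorem}\label{thm:pac}
Let $P$ be any invertible noise matrix and set
\[
\Delta=\min\left\{\kappa\sqrt{\frac{L}{2n}},\ \ \sigma\sqrt{\frac{2L}{n}}+\frac{2\kappa L}{3n},\ \ \frac{\sigma}{\sqrt n}\,\Phi^{-1}\Big(1-\delta+\frac{\kappa}{\sqrt{\alpha\tau n}}\Big)\right\},
\]
where $\Phi^{-1}(u)=\infty$ for $u\ge1$. For every data distribution, $\hat q=Q(\tau+\Delta)$ satisfies $F^c(\hat q)\ge1-\alpha$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $q^*=\min\{q\,|\,F^c(q)\ge\tau\}$ and $A(x)=\{\ell\,|\,S(x,\ell)<q^*\}$. Define $W$ and $I$ as in Lemma~\ref{lem:w}, so that $\E W=\E I=F^c(q^*-)\le\tau$. If $F^c(\hat q)<\tau$ then $\hat q<q^*$. By (\ref{eq:Q}), the sample mean $\bar W=\hat F^c(q^*-)$ is then at least $\tau+\Delta$. It remains to show that $p(\bar W\ge\tau+u)\le\delta$ when $u$ is any of the three terms.

Since $W$ lies in an interval of length $\kappa$, Hoeffding's inequality bounds this probability by $e^{-2nu^2/\kappa^2}$. This handles the first term.

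For the other two, use an independent coin to raise $I$ to a Bernoulli variable $I'\ge I$ with mean $\tau$. Put $X=(I'-\tau)+(W-I)\ge W-\tau$. By Lemma~\ref{lem:w}, $\E X=0$ and $|X|\le2+\beta\le2\kappa$. The two summands are uncorrelated, so $s^2=\E X^2\in[\alpha\tau,\sigma^2]$. Bernstein's inequality \citep[Thm.~2.10]{boucheron2013} gives
\[
p\Big(\bar X\ge s\sqrt{2L/n}+2\kappa L/(3n)\Big)\le\delta,
\]
which handles the second term. The Berry--Esseen inequality, which holds with constant $1/2$ \citep{shevtsova2011}, gives for $u\ge0$
\[
p(\bar X\ge u)\le1-\Phi\Big(\frac{\sqrt n\,u}{s}\Big)+\frac{\E|X|^3}{2s^3\sqrt n}\le1-\Phi\Big(\frac{\sqrt n\,u}{\sigma}\Big)+\frac{\kappa}{\sqrt{\alpha\tau n}},
\]
which handles the third.
\end{proof}

Upper bounds may be substituted for $\kappa$ and $v$. For uniform noise, (\ref{eq:unif}) shows that $\Delta<\Delta_0$ for all parameter values. Since $\sigma\le\kappa/2$ and $z\le\sqrt{2L}$, we have $\sqrt n\Delta\to z\sigma$. We next show that this constant is optimal for every $P$. Call a method that outputs one threshold, possibly at random, \emph{valid} if for all large $n$ it satisfies $p(F^c(\hat q)<\tau)\le\delta$ under every data distribution.

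\begin{theorem}\label{thm:opt}
Fix $P$, $\alpha$ and $\delta$.

(a) If $F^c$ is continuous and $\sqrt n\Delta_n\to c_0\ge0$, then $\hat q=Q(\tau+\Delta_n)$ satisfies
\[
\limsup_n\ p\big(F^c(\hat q)>\tau+(c_0+z\sigma)/\sqrt n\big)\le\delta .
\]

(b) For every $0<c<2z\sigma$ there are a score and a distribution, with $F^c$ continuous, on which every valid method satisfies
\[
\liminf_n\ p\big(F^c(\hat q)>\tau+c/\sqrt n\big)>\delta .
\]
\end{theorem}
\begin{proof}
(a) Let $q^*=\max\{q\,|\,F^c(q)=\tau\}$. Lemma~\ref{lem:sup} gives $F^c(\hat q)\to\tau$, and hence $\max(\hat q,q^*)\to q^*$, in probability. On the event in the statement we have $\hat q>q^*$, and (\ref{eq:cross}) gives $G_n(\hat q-)<\sqrt n\Delta_n-c_0-z\sigma$. By (\ref{eq:equi}), this implies $G_n(q^*)<-z\sigma+o_p(1)$. The variable $G_n(q^*)$ converges in law to $N(0,s^2)$ with $0<s\le\sigma$, so the limit superior is at most $\Phi(-z\sigma/s)\le\delta$.

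(b) Let $x=(A,u)$, where $A\subseteq[k]$ and $u$ is uniform on $[0,1]$ and independent of $(A,y)$. Let $S(x,\ell)=u+\ind{\ell\notin A}$. Then $F^c$ is continuous and
\begin{equation}\label{eq:lin}
F^c(1+r)=p(y\in A)+r\,p(y\notin A),\qquad 0\le r\le1 .
\end{equation}
Let $(i,B)$ attain the maximum that defines $v$. Since $w(B^c,j)=1-w(B,j)$, so does $(i,B^c)$, and we may assume $i\in B$. Take $y=i$, with $A=B$ with probability $\tau$ and $A=B^c$ otherwise. Then $w(A,\tilde y)$ has variance $\sigma^2$. Mix in a small amount of a strictly positive law with $p(y\in A)=\tau$. This gives a strictly positive law $\Pi$ of $(A,y)$ under which $w(A,\tilde y)$ has mean $\tau$ and a variance $s^2$ with $c<2zs$. Fix $\zeta\in(c/s,2z)$.

Regard laws as matrices with rows indexed by $A$, so that $\tilde\Pi=\Pi P$ is the law of $(A,\tilde y)$. Define
\[
g=\frac{w-\tau}{s},\qquad \tilde\Pi_n(A,j)=\tilde\Pi(A,j)\Big(1-\frac{\zeta g(A,j)}{\sqrt n}\Big),\qquad \Pi_n=\tilde\Pi_nP^{-1}.
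\]
The entries of $\Pi_n$ sum to one and converge to those of $\Pi$. For large $n$ it is therefore a law of $(A,y)$, with noisy version $\tilde\Pi_n$. By Lemma~\ref{lem:w}, $\Pi_n(y\in A)=\E_{\tilde\Pi_n}w=\tau-\zeta s/\sqrt n$.

Let $q_n=1+c/(\alpha\sqrt n)$. By (\ref{eq:lin}), its coverage under $\Pi_n$ is $\tau-(\zeta s-c)/\sqrt n+O(1/n)$, which is eventually below $\tau$. A valid method thus has $p_{\Pi_n}(\hat q\le q_n)\le\delta$. The log-likelihood ratio of the observed data is $\sum_t\log(1-\zeta g(A_t,\tilde y_t)/\sqrt n)$. By a Taylor expansion and the central limit theorem, it tends to $N(-\zeta^2/2,\zeta^2)$ under $\Pi$ and to $N(\zeta^2/2,\zeta^2)$ under $\Pi_n$. The Neyman--Pearson lemma then gives
\[
\limsup_n\ p_\Pi(\hat q\le q_n)\le\Phi(\zeta-z)<\Phi(z)=1-\delta .
\]
Under $\Pi$, (\ref{eq:lin}) shows that $\hat q>q_n$ implies $F^c(\hat q)>\tau+c/\sqrt n$.
\end{proof}

The threshold of Theorem~\ref{thm:pac} therefore attains the smallest possible worst-case overcoverage constant, $2z\sigma$. Moreover, NACP is not valid with a correction $c_0/\sqrt n$ for any $0\le c_0<z\sigma$, since otherwise (a) would contradict (b).

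\subsection{Dropping the Correction Term}

Theorem~\ref{thm:opt} leaves open whether NACP achieves marginal coverage without a correction. In general it does not, even when $F^c$ is continuous.

\begin{theorem}\label{thm:under}
Assume $v>0$, as is the case for uniform noise with $\epsilon>0$ and $k\ge2$. There are a score and a distribution such that, for every deterministic $\Delta_n=o(n^{-1/2})$, the threshold $\hat q=Q(\tau+\Delta_n)$ satisfies
\[
p(y\in C_{\hat q}(x))=1-\alpha-\big(\sqrt{\alpha+v}-\sqrt\alpha\big)\sqrt{\frac{\tau}{8\pi n}}+o(n^{-1/2}).
\]
\end{theorem}
\begin{proof}
Take $i\in B$ as in the previous proof. Let $y=i$ and let $x$ be uniform on $[0,1]$. Set $S(x,\ell)=x$ for $\ell\in B$ and $S(x,\ell)=\max(x,\tau)$ otherwise. Then $F^c(q)=q$ on $[0,1]$, and
\[
w(C_q(x),\tilde y)=\ind{x\le q}\,w(B,\tilde y)\ \ \text{for }q<\tau,\qquad w(C_q(x),\tilde y)=\ind{x\le q}\ \ \text{for }q\ge\tau .
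\]
Here $w(B,\tilde y)$ is independent of $x$, with mean $1$ and variance $v$. So $(G_n(\tau-),G_n(\tau))$ converges in law to a centered normal pair $(G_-,G_+)$. Its variances are $s_-^2=\tau(\alpha+v)$ and $s_+^2=\tau\alpha$, and its correlation is $\rho=s_+/s_-$.

Let $Z_n=\sqrt n(\hat q-\tau)$. Since $\hat F^c$ is monotone on $[\tau,\infty)$, (\ref{eq:Q}) and (\ref{eq:equi}) give, for every $u>0$,
\[
p(Z_n>u)\to p(G_+<-u),\qquad p(Z_n\le-u)\to p(G_+\ge0,\ G_-\ge u).
\]
By Lemma~\ref{lem:sup}, $\E Z_n^2$ is bounded, so we may integrate these limits over $u$:
\[
\E Z_n\to\E\max(-G_+,0)-\E\big[G_-\ind{G_->0,\,G_+>0}\big]
=\frac{s_+}{\sqrt{2\pi}}-\frac{s_-(1+\rho)}{2\sqrt{2\pi}}=-\frac{s_--s_+}{\sqrt{8\pi}} .
\]
The second expectation is a Gaussian integral over a wedge, evaluated in polar coordinates. Finally, the marginal coverage is $\E\hat q=\tau+\E Z_n/\sqrt n$.
\end{proof}

No other deterministic choice of $\Delta_n$ removes this error. For the score $S(x,\ell)=x$, the threshold $Q(\lambda)$ is a uniform order statistic, with marginal coverage $\lambda+O(1/n)$. An error of $o(n^{-1/2})$ for that score forces $\Delta_n=o(n^{-1/2})$, and then Theorem~\ref{thm:under} applies.

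\subsection{Exact Coverage Guarantees}

The bias above arises because the same samples both select a threshold and estimate its coverage. We separate the two roles by processing the samples in order. Round $t$ proposes a threshold using the earlier samples, and sample $t$ gives an unbiased estimate $W_t$ of its coverage. The output is the proposal of round $t$ with probability $a_t$. We steer the proposals so that $\sum_ta_tW_t=\tau$ on \emph{every} calibration set. This can always be achieved, because the full and empty sets have coverage estimates that are free of noise.

Fix an integer $1\le m\le(n+1)/2$, let $N=n+1-m$, and define
\begin{equation}\label{eq:weights}
a_t=\frac{\min(t,\,n+1-t,\,m)}{mN},\qquad R_t=\sum_{s=t}^na_s .
\end{equation}
Then $R_1=1$, $R_{n+1}=0$ and $a_t\le1/N$. The choice $m=1$ gives equal weights, and a larger $m$ reduces the weight of the first and last rounds. We write $Q_t$ for the function $Q$ computed from the first $t$ samples. For a distribution $\nu$ over thresholds, let $F^c(\nu)=\E_{q\sim\nu}F^c(q)$. Algorithm~\ref{alg} gives the procedure, which we call Exact NACP (E-NACP). The variable $b_t$ is the coverage that rounds $t,\dots,n$ must still supply.

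\begin{algorithm}[t]
\caption{Exact Noise-Aware Conformal Prediction (E-NACP)}\label{alg}
\begin{algorithmic}[1]
\State Input: a score $S$, a level $\tau=1-\alpha$, a noise matrix $P$, noisy samples $(x_t,\tilde y_t)_{t=1}^n$ and the weights (\ref{eq:weights}). Set $b_1=\tau$.
\For{$t=1,\dots,n$}
\State Set $\lambda_t=b_t/R_t$.
\If{$t\ge2$ and $\kappa a_t\le b_t\le R_t-\kappa a_t$}
\State (Regular round) Let $\nu_t$ be the point mass at $Q_{t-1}(\lambda_t)$.
\Else
\State (Safe round) Let $\nu_t$ put mass $\lambda_t$ on $+\infty$ and mass $1-\lambda_t$ on $-\infty$.
\EndIf
\State Set $W_t=\E_{q\sim\nu_t}\,w(C_q(x_t),\tilde y_t)$ and $b_{t+1}=b_t-a_tW_t$.
\EndFor
\State Set $\mu=\sum_ta_t\nu_t$. For a test sample $x$, draw $\hat q\sim\mu$ and return $C_{\hat q}(x)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:budget}
On every calibration set, $0\le b_t\le R_t$ for $t=1,\dots,n+1$. Hence the algorithm is well defined and $\sum_ta_tW_t=\tau$.
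\end{lemma}
\begin{proof}
The bounds hold for $t=1$. In a safe round $W_t=\lambda_t$, so $b_{t+1}=\lambda_tR_{t+1}\in[0,R_{t+1}]$. In a regular round, Lemma~\ref{lem:w} gives $1-\kappa\le W_t\le\kappa$, and therefore
\[
0\le b_t-\kappa a_t\le b_{t+1}\le b_t+(\kappa-1)a_t\le R_t-a_t=R_{t+1}.
\]
Since $R_{n+1}=0$, we obtain $\tau-\sum_ta_tW_t=b_{n+1}=0$.
\end{proof}

When the threshold is redrawn for each test sample, the coverage given the calibration set is $F^c(\mu)$. Part (b) below concerns this quantity. Part (a) and Theorem~\ref{thm:mse} apply equally when a single threshold is drawn and kept.

\begin{theorem}\label{thm:exact}
For every $n$, every invertible $P$ and every data distribution, E-NACP has the following properties.

(a) $p(y\in C_{\hat q}(x))=1-\alpha$.

(b) Each of the events $F^c(\mu)<1-\alpha-\Delta'$ and $F^c(\mu)>1-\alpha+\Delta'$ has probability at most $\delta$, where
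\[
\Delta'=\min\left\{\kappa\sqrt{\frac{L}{2N}},\ \ \sigma\sqrt{\frac{2L}{N}}+\frac{3\kappa L}{N}\right\}.
\]
\end{theorem}
\begin{proof}
Let $f_t=F^c(\nu_t)$. The first $t-1$ samples determine $\nu_t$, and given them, $W_t$ has mean $f_t$ by Lemma~\ref{lem:w}. By Lemma~\ref{lem:budget},
\[
M:=\tau-F^c(\mu)=\sum_ta_t(W_t-f_t),
\]
which is a sum of martingale differences. Thus $\E F^c(\mu)=\tau$, proving (a).

Given the past, the $t$-th difference lies in an interval of length $\kappa a_t$, and $\sum_ta_t^2\le1/N$. The Azuma--Hoeffding inequality gives $p(\pm M\ge u)\le e^{-2Nu^2/\kappa^2}$, which yields the first term of $\Delta'$.

For the second term, let $X_t=Na_t(W_t-f_t)$, so that $|X_t|\le\kappa$. Let $V$ be the sum of the conditional variances of the $X_t$. The conditional variance of $W_t$ is zero in a safe round and at most $f_t(1-f_t)+v$ in a regular round. Since $Na_t\le1$, and $f(1-f)$ is concave and $1$-Lipschitz on $[0,1]$,
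\[
V\le N\big(F^c(\mu)(1-F^c(\mu))+v\big)\le N(\sigma^2+|M|).
\]
For $0<\theta<3/\kappa$ and $\psi=\theta^2/(2-2\kappa\theta/3)$, the Bernstein supermartingale \citep{freedman1975} gives $\E\exp(\pm\theta NM-\psi V)\le1$. Take $\theta=u/(\sigma^2+u+\kappa u/3)$, for which $\psi=\theta u/(2\sigma^2+2u)\le\theta$. On the event $\pm M\ge u$, the exponent is at least
\[
N\big(\theta|M|-\psi(\sigma^2+|M|)\big)\ge N\big(\theta u-\psi(\sigma^2+u)\big)=\frac{N\theta u}{2}\ge\frac{Nu^2}{2\sigma^2+3\kappa u}.
\]
When $u$ is the second term of $\Delta'$, the last expression is at least $L$. Markov's inequality completes the proof.
\end{proof}

The algorithm does not depend on $\delta$. For $m=1$ and uniform noise we have $\Delta'<\Delta_0$, so exact marginal coverage comes together with a smaller deviation bound than that of \citet{penso2025}.

\subsection{Prediction Size Comparison}

Coverage alone does not make a method useful. A rule that returns all classes with probability $\tau$, and none otherwise, also has exact coverage. We now show that the threshold drawn by E-NACP is close to the ideal one.

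\begin{theorem}\label{thm:mse}
If $F^c$ is continuous, the E-NACP threshold satisfies
\[
\E\big(F^c(\hat q)-\tau\big)^2\le\frac{36\kappa^2\,(1+\log(n/m))}{N}.
\]
For $m=\lceil n/2\rceil$ the right side is at most $122\kappa^2/n$.
\end{theorem}
\begin{proof}
We start with two facts about the weights. By their symmetry,
\[
H:=\sum_t\frac{a_t}{t}=\sum_t\frac{a_t}{n+1-t},\qquad H\le\frac1N\sum_t\min\Big(\frac1m,\frac1t\Big)\le\frac{1+\log(n/m)}{N}.
\]
The formula for $a_t$ is concave in $t$ and vanishes at $n+1$, so $a_s\ge a_t\frac{n+1-s}{n+1-t}$ for $s\ge t$. Summing over $s>t$ gives $R_{t+1}\ge a_t(n-t)/2$, and therefore
\begin{equation}\label{eq:ratio}
\frac{a_t}{R_t}\le\frac{2}{n+1-t}\quad(t\le n),\qquad \frac{a_t}{R_{t+1}}\le\frac{4}{n+1-t}\quad(t<n).
\end{equation}
Generate $\hat q$ by drawing $T=t$ with probability $a_t$ and then $\hat q\sim\nu_T$. We bound $F^c(\hat q)-\lambda_T$ and $\lambda_T-\tau$ separately.

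Let $e_t=\lambda_t-F^c(\nu_t)$. This is zero in a safe round, and $|e_t|\le D_{t-1}$ in a regular round. Lemma~\ref{lem:sup} therefore gives $\E e_t^2\le2\kappa^2/t$. The quantity $\E_{q\sim\nu_t}(F^c(q)-\lambda_t)^2$ equals $e_t^2$ in a regular round and $\lambda_t(1-\lambda_t)$ in a safe round. The latter is at most $1/4$ for $t=1$. For $t\ge2$ it is at most $\kappa a_t/R_t$, because the test in line 4 failed. By (\ref{eq:ratio}),
\begin{equation}\label{eq:one}
\E\big(F^c(\hat q)-\lambda_T\big)^2\le\sum_ta_t\Big(\frac{2\kappa^2}{t}+\frac{2\kappa^2}{n+1-t}\Big)=4\kappa^2H .
\end{equation}

Next let $d_t=\lambda_t-\tau$. Then $d_1=0$ and $d_{t+1}=d_t+a_t(\lambda_t-W_t)/R_{t+1}$ for $t<n$. Squaring gives
\[
R_{t+1}d_{t+1}^2-R_td_t^2=-a_td_t^2+2a_td_t(\lambda_t-W_t)+\frac{a_t^2}{R_{t+1}}(\lambda_t-W_t)^2 .
\]
Sum over $t<n$, use $R_n=a_n$, and take expectations. Given the past, $\lambda_t-W_t$ has mean $e_t$, and its absolute value is at most $\kappa$. Since $2d_te_t\le d_t^2/2+2e_t^2$, we obtain
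\[
\E d_T^2=\sum_{t\le n}a_t\E d_t^2\le\frac12\E d_T^2+2\sum_ta_t\E e_t^2+\kappa^2\sum_{t<n}\frac{a_t^2}{R_{t+1}}\le\frac12\E d_T^2+8\kappa^2H .
\]
Thus $\E d_T^2\le16\kappa^2H$. Together with (\ref{eq:one}), Minkowski's inequality gives the bound $(2+4)^2\kappa^2H$. For $m=\lceil n/2\rceil$ we have $N\ge n/2$, and $72(1+\log2)<122$.
\end{proof}

To pass from coverage to size, suppose that there are constants $s_0,s_1,s_2$ such that
\begin{equation}\label{eq:smooth}
\Big|\,\E|C_q(x)|-s_0-s_1(F^c(q)-\tau)\Big|\le s_2(F^c(q)-\tau)^2\qquad\text{for all }q\in[-\infty,\infty].
\end{equation}
This holds whenever the expected size is a function of the coverage that is twice differentiable at $\tau$. The constant $s_0$ is the expected size at the ideal threshold.

\begin{corollary}
Assume (\ref{eq:smooth}) and that $F^c$ is continuous. With $m=\lceil n/2\rceil$, the expected size of the E-NACP set is at most $s_0+122s_2\kappa^2/n$. If $s_1>0$ and the noise is uniform, the expected size of the NACP set with correction $\Delta_0$ is $s_0+\Theta(n^{-1/2})$.
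\end{corollary}
\begin{proof}
Take expectations in (\ref{eq:smooth}) at $q=\hat q$. For E-NACP the linear term vanishes by Theorem~\ref{thm:exact}(a), and Theorem~\ref{thm:mse} bounds the quadratic term. For NACP and large $n$, Lemma~\ref{lem:sup} shows that the quadratic term is $O(1/n)$ and that $|\E F^c(\hat q)-\tau-\Delta_0|\le\kappa/\sqrt n$. Finally, $\sqrt n\Delta_0$ is a constant larger than $\kappa$, because $\log(4/\delta)>2$.
\end{proof}

\subsection{An Input-Dependent Noise Model}

Suppose that the label of $x$ is corrupted by a known invertible matrix $P_x$. Define $w$ using $P_x^{-1}$, and replace $\kappa$ and $v$ by their suprema over $x$, assumed finite. The proof of Lemma~\ref{lem:w} and the decomposition in Lemma~\ref{lem:sup} apply to each $x$ separately. The finite sample proofs use no other property of the noise, so Theorems~\ref{thm:pac}, \ref{thm:exact} and \ref{thm:mse} hold unchanged.

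\section{Related Work}

The closest work is \citet{penso2025}, whose estimate $\hat F^c$ we use. The weights $w$ are the backward loss correction of \citet{natarajan2013} and \citet{patrini2017}. The later account of \citet{penso2026} still reports no effective correction for a general noise matrix. The bound $\Delta_0$ covers every crossing of the level, whereas Theorem~\ref{thm:pac} concerns the largest one, which NACP selects. Our proof of that theorem combines the argument of \citet{bates2021} with classical inequalities. Our contribution there is the constant $\sigma$ and its optimality, which we prove by the standard method of local alternatives \citep{vaart1998}. Lemma~\ref{lem:sup} is a variant of the uniform bound for monotone losses of \citet{nguyen2024}.

Marginal guarantees under label noise were given by \citet{sesia2025}, \citet{clarkson2024} and \citet{bortolotti2025}. Each adds a term, of order $n^{-1/2}$ at best, that bounds the error of an estimated distribution function. Theorem~\ref{thm:exact} removes this term and turns the inequality into an equality.

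Conformal risk control \citep{angelopoulos2024} does not apply directly, because the loss $1-w(C_q(x),\tilde y)$ is not monotone in $q$. For general bounded losses, \citet{angelopoulos2026} and \citet{aldirawi2026} obtain an excess risk of order $n^{-1/2}$ up to logarithmic factors. The former also obtains $O(1/n)$ under Lipschitz and slope conditions, which our step functions do not satisfy. The latter prove that their rate is sharp for the usual selection rule. Theorem~\ref{thm:under} gives a lower bound of this kind within the label noise model.

Adjusting the level according to past coverage comes from adaptive conformal inference \citep{gibbs2021}. \citet{xi2025} combined it with unbiased feedback under uniform noise, and proved a long-run coverage error of $O(n^{-1/2})$. Returning a random iterate is the usual online-to-batch conversion \citep{cesa2004}. Dividing the remaining budget by the remaining time is familiar from online allocation \citep{arlotto2019}. E-NACP combines these ideas with safe rounds, which close the budget exactly, and with tapered weights, which remove a logarithm from the error. To our knowledge, it is the first method for noisy labels that has both exact distribution-free coverage and the noise-free convergence rate.

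\section{Numerical Comparison}

\textbf{Setting.} We evaluated the bounds at the calibration sizes used by \citet{penso2025}, with their values $\alpha=0.1$ and $\delta=0.001$. We bounded $\kappa$ and $v$ using (\ref{eq:unif}), (\ref{eq:diag}) and Lemma~\ref{lem:w}. The entries of Table~\ref{tab} are values of formulas. We did not run experiments on trained networks.

\begin{table}[h]
\centering
\caption{The term $\Delta_0$ as reported by \citet{penso2025}, the term $\Delta$ of Theorem~\ref{thm:pac}, and the deviation bound $\Delta'$ of Theorem~\ref{thm:exact} with $m=1$.}\label{tab}
\small
\begin{tabular}{lr|ccc|ccc|cc}
 & & \multicolumn{3}{c|}{Uniform, $\epsilon=0.1$} & \multicolumn{3}{c|}{Uniform, $\epsilon=0.2$} & \multicolumn{2}{c}{$P(i,i)\ge0.8$}\\
Dataset & $n$ & $\Delta_0$ & $\Delta$ & $\Delta'$ & $\Delta_0$ & $\Delta$ & $\Delta'$ & $\Delta$ & $\Delta'$\\ \hline
CIFAR-10 & 5000 & 0.035 & 0.025 & 0.029 & 0.043 & 0.032 & 0.037 & 0.040 & 0.044\\
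CIFAR-100 & 10000 & 0.025 & 0.017 & 0.019 & 0.030 & 0.022 & 0.025 & 0.028 & 0.031\\
ImageNet & 25000 & 0.016 & 0.011 & 0.012 & 0.019 & 0.014 & 0.015 & 0.017 & 0.019\\ \hline
\end{tabular}
\end{table}

\textbf{Correction terms.} Under uniform noise, $\Delta$ is about 25--30\% smaller than $\Delta_0$ at these sizes. For $\epsilon=0.2$ and $n\to\infty$, the coefficient of $n^{-1/2}$ falls from $3.05$ to at most $1.81$. The last two columns cover every noise matrix that corrupts at most 20\% of each class, for any number of classes. For marginal coverage on ImageNet with $\epsilon=0.2$, \citet{penso2025} report corrections of $0.466$ for \citet{sesia2025} and $0.177$ for \citet{clarkson2024}. E-NACP needs none.

\textbf{Prediction size.} The constant in Theorem~\ref{thm:mse} is not optimized, and $s_2$ can grow with $k$. Safe rounds also give the full and empty sets a positive probability. Our size comparison is thus an improvement in rate, and it does not establish smaller sets at the sample sizes in the table.

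\section{Conclusions}

We determined the correction that CP needs under a known invertible noise matrix. For a single threshold that must cover on a $1-\delta$ fraction of calibration sets, the optimal worst-case term is $(z\sigma+o(1))/\sqrt n$, and an explicit finite sample term attains it. For marginal coverage no term is needed, provided that the crossing rule is replaced by a sequential one. The resulting coverage is exactly $1-\alpha$, with mean squared error $O(\kappa^2/n)$. It remains open to find the best constant in this error among methods with exact coverage, and to treat a noise matrix that is itself estimated.

\end{document}
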